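\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bDel}{\bm{\Delta}}
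\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\st}{st}

\begin{document}

\title{Robust Non-Linear Matrix Factorization Converges from Every Initial Dictionary, at a Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust non-linear matrix factorization (RNLMF) separates noise from data by factorizing the data in the feature space of a Gaussian kernel. Fan, Yang, and Udell proved that the steps of their alternating algorithm tend to zero when momentum is switched off. The objective is not coercive in the dictionary, so general convergence theory leaves open the possibility that atoms drift to infinity. We prove that they never do. For every initial dictionary $\bD_0$, every momentum parameter in $[0,1)$, and all nine pairs of penalties in the algorithm, the suitably damped iterates converge to a critical point along a path of length $O(1+\|\bD_0\|_F)$. The smallest subgradient in the first $T$ iterations has norm $O(1/(T\sqrt{\log T}))$, uniformly in $\bD_0$. With the default penalty on the coefficients, both bounds have the optimal order for every data matrix. The main tool is a one-sided \L{}ojasiewicz inequality that holds on the whole parameter space.
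\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata} that lie near a low-dimensional manifold often form a matrix of high rank whose image under a kernel feature map has approximately low rank. Kernel dictionary learning and high-rank matrix completion rest on this observation \cite{quan,fanudell}. Fan, Yang, and Udell \cite{fyu} made the approach robust to sparse noise and outliers. Given a noisy matrix $\hat{\bX}$, their method RNLMF looks for a dictionary $\bD$, coefficients $\bC$, and noise $\bE$ with $\phi(\hat{\bX}-\bE)\approx\phi(\bD)\bC$, where $\phi$ is the feature map of the Gaussian kernel. The three blocks are updated in turn.

One would like to know that this procedure settles on a dictionary. The difficulty is that $\|\phi(\bd)\|=1$ for every $\bd$, so an atom can be moved arbitrarily far away at bounded cost. Moreover, the coefficients have both signs, and atoms can repel each other. An atom could therefore leave every bounded set while the objective decreases and the steps tend to zero. In this paper we exclude this behavior, without adding a constraint or a penalty on $\bD$, and we determine the worst-case rate of the algorithm.

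\section{Related work and our contribution}
\subsection{Convergence of RNLMF}
Theorem 1 of \cite{fyu} assumes that the momentum $\eta$ is zero and that the damping and inverse step sizes are sufficiently large. It concludes that the differences between consecutive objective values, and between consecutive iterates, tend to zero. Convergence to a critical point is left open there, with the suggestion that the method of \cite{palm} might apply. Positive momentum is reported to work better, but only a one-step inequality is proved for it.

\subsection{Descent methods and the Kurdyka--\L{}ojasiewicz inequality}
The gradient inequalities of \L{}ojasiewicz and Kurdyka \cite{loj,kurdyka} yield convergence and rates for many nonconvex methods \cite{ab,abrs,palm}, including block methods with momentum or variable metrics \cite{ipalm,ochs,hien}. These theorems assume that the iterates are bounded or have a cluster point. Without that assumption, the usual conclusion is that some subgradient among the first $T$ iterations has norm $O(T^{-1/2})$; see \cite{yang} for a recent instance. Josz \cite{josz} obtained the rate $o(1/T)$ for gradient descent on definable functions, and length bounds that are uniform on bounded sets of initial points. His hypothesis is that all continuous gradient trajectories are bounded.

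\subsection{Non-coercive objectives and Gaussian particles}
For definable objectives, a gradient trajectory either converges or tends to infinity, and the second case does occur in learning problems \cite{sad}. The general gradient inequality at infinity \cite{dg} bounds $\|x\|\|\nabla f(x)\|$ from below, which is compatible with escape.

A single Gaussian particle is the setting of the mean shift algorithm, whose iterates stay in the convex hull of the data and converge \cite{yt}. Belhadji, Sharp, and Marzouk \cite{msip} study several particles with signed weights and no regularization. They prove descent for suitable step sizes and leave convergence with a fixed step open. For the same problem in dimension one, Logarajah, Knoblauch, and Sharrock \cite{lks} show that stationary configurations with nonzero loss lie in the convex hull of the data. This concerns stationary points and does not bound trajectories.

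\subsection{Contributions of this paper}
We prove three results.
\begin{itemize}
\item Above every level, the RNLMF objective satisfies a \L{}ojasiewicz inequality with no restriction on the dictionary. Below the level this can fail, and we give the optimal substitute (Theorem~\ref{thm:loj}).
\item The algorithm of \cite{fyu}, with any momentum $\eta\in[0,1)$, converges to a critical point from every initial dictionary. Boundedness is part of the conclusion. We obtain a linear bound on the path length, a polynomial rate for the iterates, and the stationarity rate $O(1/(T\sqrt{\log T}))$ uniformly over all initial dictionaries (Theorem~\ref{thm:main}).
\item With the squared Frobenius penalty on $\bC$, the length bound and the uniform rate are optimal for this algorithm on every data matrix (Theorem~\ref{thm:lower}).
\end{itemize}
All proofs are in the Appendix.

\section{Robust Non-Linear Matrix Factorization}
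\subsection{Objective function}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\odot$ for the entrywise product. The $j$-th column of a matrix $\bm{A}$ is $\bm{a}_j$ and its $i$-th row is $\bm{a}^i$. The kernel is\footnote{The updates in \cite{fyu} are those for the kernel $\exp(-\|\bx-\by\|^2/(2\sigma^2))$. Dividing $\hat{\bX}$, $\bD$, and $\bE$ by $\sigma$ reduces them to the case $\sigma=1$, with $\lambda_E$, $\mu$, and $\tau_E^t$ rescaled.} $\cK(\bx,\by)=\exp(-\|\bx-\by\|^2/2)$.

Fix $\hat{\bX}\in\R^{m\times n}$. The variable is $\bZ=(\bD,\bC,\bE)\in\R^{m\times d}\times\R^{d\times n}\times\R^{m\times n}$. Put $\bX=\hat{\bX}-\bE$, $\bK=\cK(\bD,\bD)$, and $\bB=\cK(\bD,\bX)$. The loss and the objective are
\begin{align}
\cL(\bZ)&=\tfrac12\|\phi(\bX)-\phi(\bD)\bC\|^2=\frac n2-\sum_{i,j}c_{ij}B_{ij}+\frac12\sum_{i,k}\langle\bc^i,\bc^k\rangle K_{ik},\label{eq:loss}\\
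\cJ(\bZ)&=\cL(\bZ)+P(\bC)+Q(\bE),\nonumber
\end{align}
where $\lambda_C,\lambda_E>0$ and
\[
P(\bC)/\lambda_C\in\{\tfrac12\|\bC\|^2,\ \|\bC\|_1,\ \|\bC\|_*\},\qquad
Q(\bE)/\lambda_E\in\{\tfrac12\|\bE\|^2,\ \|\bE\|_1,\ \|\bE\|_{2,1}\}.
\]
We call the first choice of $P$ the \emph{ridge penalty}; it is the default in \cite{fyu}. The dictionary penalty $\frac12\|\phi(\bD)\|^2=d/2$ is constant and is omitted. We measure stationarity by
\[
g(\bZ)=\dist(\bm0,\partial\cJ(\bZ)),\qquad \partial\cJ(\bZ)=\nabla\cL(\bZ)+\{\bm0\}\times\partial P(\bC)\times\partial Q(\bE),
\]
and call $\bZ$ \emph{critical} if $g(\bZ)=0$. Each choice of $P$ pushes every row of $\bC$ towards zero, in the following sense.

\begin{lemma}\label{lem:row}
Let $\rho\geq1$, $\|\bC\|\leq\rho$, and $\bG\in\partial P(\bC)$. Then $\langle\bc^i,\bm{g}^i\rangle\geq(\lambda_C/\rho)\|\bc^i\|^2$ for all $i$.
\end{lemma}

\subsection{A gradient inequality on the whole space}
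\begin{theorem}\label{thm:loj}
For every $v\in\R$ there is $\eps\in(0,\frac14)$ such that the following holds for all $\bZ$ with $0<s:=|\cJ(\bZ)-v|<\eps$.
\begin{enumerate}
\item[(a)] If $\cJ(\bZ)>v$, or if $\|\bD\|^2\leq\eps\log(1/s)$, then $g(\bZ)\geq s^{1-\eps}$.
\item[(b)] In all cases, $g(\bZ)\geq\eps s\sqrt{\log(1/s)}$.
\end{enumerate}
\end{theorem}

A descent method approaches its limiting value from above, so the first case of (a) is what prevents escape. The remaining statements control atoms that come in from far away.

\begin{remark}
Let $m=n=d=1$, $\hat{\bX}=\bE=0$, and $\bD=w$, and use the ridge penalty. At the optimal coefficient, $\cJ=\frac12-s$ with $s=e^{-w^2}/(2+2\lambda_C)$, and $g$ has order $s\sqrt{\log(1/s)}$ as $w\to\infty$. Thus (b) is sharp, and there is no two-sided \L{}ojasiewicz inequality on the whole space. If instead the coefficient is frozen at $-1$, the objective is $e^{-w^2/2}$ plus a constant. Gradient descent from $w>0$ then tends to infinity with vanishing steps. Hence (a) depends on the interplay between $\bC$ and $\bD$, and does not follow from analyticity or definability.
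\end{remark}

\section{Optimization for RNLMF}
We recall the updates of \cite[Algorithm 1]{fyu}. They start from $\bC_0=\bm0$, $\bE_0=\bm0$, $\bDel_0=\bm0$, and a dictionary $\bD_0$, which we allow to be arbitrary. Write $\bZ_t=(\bD_t,\bC_t,\bE_t)$, and denote the intermediate points by
\[
\bZ_t'=(\bD_{t-1},\bC_t,\bE_{t-1}),\qquad\bZ_t''=(\bD_t,\bC_t,\bE_{t-1}).
\]

\subsection{Update of $\bC$}
With $\bK$ and $\bB$ evaluated at $\bZ_{t-1}$,
\begin{equation}\label{eq:C}
\bC_t=\begin{cases}(\bK+\lambda_C\bI)^{-1}\bB&\text{for the ridge penalty},\\
\prox_{P/\tau_C^t}\big(\bC_{t-1}-\nabla_{\bC}\cL(\bZ_{t-1})/\tau_C^t\big)&\text{otherwise}.\end{cases}
\end{equation}
Here $\nabla_{\bC}\cL=\bK\bC-\bB$, and $\prox_f(\bm A)$ is the minimizer of $f+\frac12\|\cdot-\bm A\|^2$.

\subsection{Update of $\bD$}
In our notation, the approximate Hessian of \cite{fyu} is
\begin{equation}\label{eq:H}
\bH(\bZ)=(\bC\bC^\top)\odot\bK-\diag\big(\langle\bc^i,(\bK\bC-\bB)^i\rangle\big)_{i=1}^d.
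\end{equation}
With damping $\mu$ and momentum $\eta$, the relaxed Newton step is
\begin{equation}\label{eq:D}
\bM_t=\tau_D^t\big(\bH(\bZ_t')+\mu\bI\big),\qquad
\bDel_t=\eta\bDel_{t-1}+\nabla_{\bD}\cL(\bZ_t')\bM_t^{-1},\qquad\bD_t=\bD_{t-1}-\bDel_t.
\end{equation}

\subsection{Update of $\bE$}
The noise takes one proximal gradient step,
\begin{equation}\label{eq:E}
\bE_t=\prox_{Q/\tau_E^t}\big(\bE_{t-1}-\nabla_{\bE}\cL(\bZ_t'')/\tau_E^t\big).
\end{equation}

\subsection{The overall algorithm}
We have $\cJ(\bZ_0)=n/2$ for every $\bD_0$. Let $r=\sqrt{n/\lambda_C}$ for the ridge penalty and $r=n/(2\lambda_C)$ otherwise, so that $P(\bC)\leq n/2$ implies $\|\bC\|\leq r$. Set
\[
L_D=\sqrt n\,r+2\sqrt d\,r^2,\qquad L_E=\sqrt d\,r.
\]

\begin{lemma}\label{lem:smooth}
On the set $\{\bZ:\|\bC\|\leq r\}$, the gradient $\nabla\cL$ is bounded and Lipschitz, $\nabla_{\bD}\cL$ is $L_D$-Lipschitz in $\bD$, $\nabla_{\bE}\cL$ is $L_E$-Lipschitz in $\bE$, and $\|\bH\|_2\leq L_D$. If $\bC=(\bK+\lambda_C\bI)^{-1}\bB$, then $\bH=(\bC\bC^\top)\odot(\bK+\lambda_C\bI)\succeq\bm0$.
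\end{lemma}

The last identity is a regularized analogue of the preconditioner in \cite{msip}. We now make the phrase ``sufficiently large'' precise.

\begin{assumption}\label{ass}
We have $\eta\in[0,1)$ and $\mu>0$. For a constant $\bar\tau$ and all $t$,
\[
\|\cK(\bD_{t-1},\bD_{t-1})\|_2\leq\tau_C^t\leq\bar\tau,\qquad L_E\leq\tau_E^t\leq\bar\tau,
\]
where the first condition is not needed for the ridge penalty. In addition, one of the following holds.
\begin{enumerate}
\item[(A)] $0<\tau_-\leq\tau_D^t\leq\tau_+$ for all $t$, and $\tau_-(\mu-L_D)-\eta\tau_+(\mu+L_D)>L_D/2$.
\item[(B)] $P$ is the ridge penalty and $\tau_D^t=\tau\geq\tau_0$ for all $t$, where $\tau_0$ is given by \eqref{eq:tau0} and depends only on $m,n,d,\lambda_C,\mu,\eta$.
\end{enumerate}
\end{assumption}

For example, (A) holds with the unit step $\tau_D^t=1$ when $\mu\geq3L_D/(1-\eta)$. Case (B) allows arbitrarily small damping. The upper bounds on the inverse step sizes are not stated in \cite{fyu}, but some such condition is necessary, since summable step sizes can stop the iteration at a noncritical point.

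\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, there are a constant $b\geq1$ independent of $\bD_0$ and a sequence $n/2=\Psi_0\geq\Psi_1\geq\cdots\geq0$ such that, with $q_t=\Psi_{t-1}-\Psi_t$ and for all $t\geq1$,
\begin{equation}\label{eq:descent}
\|\bZ_t-\bZ_{t-1}\|+g(\bZ_t)\leq b\sqrt{q_t},\qquad0\leq\Psi_t-\cJ(\bZ_t)\leq bq_t.
\end{equation}
\end{lemma}

This lemma follows the usual Lyapunov argument for inertial methods \cite{ipalm,ochs}. Combining it with Theorem~\ref{thm:loj} gives our main result.

\begin{theorem}\label{thm:main}
Fix $\hat{\bX}$, $d$, $P$, $Q$, and the constants in Assumption~\ref{ass}. There are $\Gamma,\gamma>0$ such that, for every $\bD_0\in\R^{m\times d}$, any sequence generated by \eqref{eq:C}, \eqref{eq:D}, and \eqref{eq:E} under that assumption has the following properties.
\begin{enumerate}
\item[(i)] $\bZ_t$ converges to a critical point $\bZ_*$ of $\cJ$, and
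\[
\sum_{t=1}^\infty\big(\|\bZ_t-\bZ_{t-1}\|+g(\bZ_t)\big)\leq\Gamma(1+\|\bD_0\|).
\]
\item[(ii)] For $0<\omega\leq\frac12$, at most $\Gamma/(\omega\sqrt{\log(1/\omega)})$ indices $t\geq1$ satisfy $g(\bZ_t)\geq\omega$. For all $T\geq2$,
\[
\min_{1\leq t\leq T}g(\bZ_t)\leq\frac{\Gamma}{T\sqrt{\log T}}.
\]
\item[(iii)] $\|\bZ_t-\bZ_*\|=O(t^{-\gamma})$ and $|\cJ(\bZ_t)-\cJ(\bZ_*)|=O(t^{-1-2\gamma})$. Here the implied constants may depend on the run.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:xi}
The rule used in \cite{fyu} is $\tau_E^t=\xi\max_j|\sum_ic_{ij}B_{ij}|$, evaluated at $\bZ_t''$, with $\xi$ sufficiently large. If $\bC_1=\bm0$, then $\bZ_0$ is already critical. Otherwise this rule satisfies $L_E\leq\tau_E^t\leq\xi L_E$ for all $t$ as soon as $\xi\geq2nL_E/(\min\{1,\lambda_C\}\|\bC_1\|^2)$, so Theorem~\ref{thm:main} applies to it. This threshold depends on $\bD_0$. Taking the maximum of the rule and $L_E$ makes any $\xi>0$ admissible for all $\bD_0$.
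\end{remark}

\section{Iteration complexity}
For the ridge penalty, the first two bounds of Theorem~\ref{thm:main} cannot be improved on any data set.

\begin{theorem}\label{thm:lower}
Let $P$ be the ridge penalty. Fix any $\hat{\bX}$, $d$, $Q$, and any step size rule that satisfies Assumption~\ref{ass} for all $\bD_0$. There are $\Gamma_1,\Gamma_2>0$ such that, for all $T\geq2$,
\[
\sup_{\bD_0}\ \min_{1\leq t\leq T}g(\bZ_t)\geq\frac{\Gamma_1}{T\sqrt{\log T}},
\]
and such that $\sum_t\|\bD_t-\bD_{t-1}\|\geq\|\bD_0\|-\Gamma_2$ whenever the columns of $\bD_0$ are equal.
\end{theorem}

Thus, in the worst case over initial dictionaries, the algorithm needs $\Theta\big(\omega^{-1}/\sqrt{\log(1/\omega)}\big)$ iterations to reach $g(\bZ_t)<\omega$. The descent estimate \eqref{eq:descent} alone gives $O(\omega^{-2})$.

\section{Conclusion}
Although the RNLMF objective does not confine the dictionary, the damped algorithm converges to a critical point from every initial dictionary, with or without momentum. For the ridge penalty we have found the exact order of its worst-case stationarity rate. The limit need not be a global minimizer, and our proof gives no numerical values for $\Gamma$ and $\gamma$. The undamped choice $\mu=0$, used in the experiments of \cite{fyu}, is not covered.

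\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof for Lemma \ref{lem:row}}
\begin{proof}
For the ridge penalty, $\langle\bc^i,\bm g^i\rangle=\lambda_C\|\bc^i\|^2$. For the $\ell_1$ penalty, it equals $\lambda_C\|\bc^i\|_1\geq\lambda_C\|\bc^i\|^2/\rho$. For the nuclear norm, take a compact singular value decomposition of $\bC$. By \cite{watson},
\begin{equation}\label{eq:nuc}
\bC=\bU_1\bSig\bU_2^\top,\qquad\bG=\lambda_C(\bU_1\bU_2^\top+\bm N),\qquad\bU_1^\top\bm N=\bm0,\quad\bm N\bU_2=\bm0.
\end{equation}
Hence $\bC\bG^\top=\lambda_C\bU_1\bSig\bU_1^\top\succeq(\lambda_C/\rho)\bC\bC^\top$, and we compare diagonal entries.
\end{proof}

\subsection{Proof for Theorem \ref{thm:loj}}
The classical \L{}ojasiewicz inequality can be proved by differentiating along a Puiseux curve. We use transseries in place of such curves. Part (b) comes from the ordinary derivative. For part (a) we use an Euler-type derivation that treats quantities of logarithmic size as constants. It violates the chain rule for the Gaussian kernel, and the point of the proof is that the resulting error has a favorable sign.

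\begin{proof}
\emph{Step 1: Transseries.} Let $\T$ be the field of logarithmic-exponential series of van den Dries, Macintyre, and Marker \cite{dmm1,dmm2}. We use the following facts, all of which are collected in \cite[Section 1]{adh}.
\begin{enumerate}
\item[(T1)] $\T$ is an elementary extension of the ordered exponential field $\R$. That is, a first-order statement in $+,\cdot,<,\exp$ with real parameters holds in $\T$ if and only if it holds in $\R$.
\item[(T2)] $\T$ is an ordered subfield of a Hahn field $\R[[\fM]]$, where $\fM\subset\T$ is a multiplicative group of positive elements called monomials. The elements of $\R[[\fM]]$ are the series $\sum_{\fm}h_{\fm}\fm$ with real coefficients and reverse well-ordered support. The sign of a series is that of its leading coefficient.
\item[(T3)] Split $u\in\T$ as $u_++u_0+u_-$, where the three parts have monomials $>1$, $=1$, and $<1$. Then $e^{u_+}\in\fM$ and $e^u=e^{u_+}e^{u_0}\sum_{k\geq0}u_-^k/k!$.
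\item[(T4)] $\T$ has a derivation $h\mapsto h'$ with field of constants $\R$, and $(e^u)'=u'e^u$. If $f$ and $h$ are nonzero and each is infinite or infinitesimal, then $h=O(f)$ if and only if $h'=O(f')$.
\end{enumerate}
In this proof, $h=O(f)$ means $|h|\leq c|f|$ for some real $c>0$, and $h=o(f)$ means the same for every real $c>0$. If $h=O(1)$, then $\st(h)$ is the real number with $h-\st(h)=o(1)$.

For fixed $v$, the theorem is a first-order statement, because membership in $\partial P$ or $\partial Q$ is expressed by the subgradient inequality. By (T1), it suffices to prove it in $\T$, where we take $\eps$ to be a positive infinitesimal. Lemma~\ref{lem:row}, formula \eqref{eq:nuc}, positive semidefiniteness of $\bK$, and the Schur product theorem also hold in $\T$ by (T1).

Let $\bZ$ have entries in $\T$, with $\cJ(\bZ)=v\pm s$ and $0<s<\eps$. Then $\Lambda=\log(1/s)$ is positive and infinite. Since $P(\bC)+Q(\bE)\leq\cJ(\bZ)=O(1)$, the matrices $\bC$, $\bE$, and $\bX$ are $O(1)$. Take any subgradient
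\[
\bV=(\bV_D,\bV_C,\bV_E)=\nabla\cL(\bZ)+(\bm0,\bG,\bG_E),\qquad\bG\in\partial P(\bC),\quad\bG_E\in\partial Q(\bE).
\]
We must bound $\|\bV\|$ from below. Both bounds hold if $\|\bV\|>s^{2/3}$, so assume $\|\bV\|\leq s^{2/3}$. Call $h\in\R[[\fM]]$ \emph{small} if $|h|\leq s^\kappa$ for some real $\kappa>0$. Finite sums and $O(1)$ multiples of small elements are small.

\smallskip
\emph{Step 2: Two derivations.} On the subgroup $\{\fm\in\fM:\log\fm=O(\Lambda)\}$, put $\chi(\fm)=-\st(\log\fm/\Lambda)$. Since $(\R,+)$ is divisible, $\chi$ extends to a homomorphism from $\fM$ to $(\R,+)$. Define
\[
\delta_1\Big(\sum_{\fm}h_{\fm}\fm\Big)=\sum_{\fm}\chi(\fm)h_{\fm}\fm.
\]
This is an $\R$-linear derivation of $\R[[\fM]]$. It commutes with infinite sums and does not enlarge supports, so $\delta_1h=O(h)$. We claim that for $u\in\T$ with $u=O(\Lambda)$,
\begin{equation}\label{eq:d1}
\delta_1u\ \text{is small},\qquad\delta_1e^u=e^u\big(\delta_1u-\st(u/\Lambda)\big).
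\end{equation}
Suppose $\delta_1u\neq0$, and let $\fm$ be its leading monomial. Then $\chi(\fm)\neq0$, so $|\log\fm|\geq\kappa\Lambda$ for some real $\kappa>0$. Also $\fm=O(\Lambda)$, so $\log\fm\leq\log\Lambda+O(1)$, and the right side is $o(\Lambda)$. Therefore $\fm\leq s^\kappa$, which proves the first claim. In particular, $\delta_1u$ has no monomial $>1$, so $\delta_1u=\delta_1u_-$. Now apply $\delta_1$ to the product in (T3). The second claim follows from $\chi(e^{u_+})=-\st(u/\Lambda)$ and $\delta_1e^{u_-}=e^{u_-}\delta_1u_-$.

The second derivation is $\delta_2h=-h'/\Lambda'$, defined on $\T$. It satisfies $\delta_2s=s$ and $\delta_2\sqrt\Lambda=-1/(2\sqrt\Lambda)$. By (T4), applied after subtracting the constant term of $h$,
\begin{equation}\label{eq:d2}
h=O(\sqrt\Lambda)\ \Rightarrow\ \delta_2h=O(\Lambda^{-1/2}),\qquad\delta_2e^u=e^u\delta_2u\quad\text{for all }u\in\T.
\end{equation}
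Both $\delta=\delta_1$ and $\delta=\delta_2$ satisfy, on $\T$,
\begin{equation}\label{eq:common}
\delta s=s+o(s),\qquad h=o(s)\ \Rightarrow\ \delta h=o(s),\qquad h=O(\sqrt\Lambda)\ \Rightarrow\ \delta h=o(1).
\end{equation}
For $\delta_1$, the first property is \eqref{eq:d1} with $u=-\Lambda$, and the second follows from $\delta_1h=O(h)$. For $\delta_2$, the second follows from (T4).

Both derivations also obey the chain rule for the penalties:
\begin{equation}\label{eq:chain}
\delta\big(P(\bC)\big)=\langle\bG,\delta\bC\rangle,\qquad\delta\big(Q(\bE)\big)=\langle\bG_E,\delta\bE\rangle.
\end{equation}
This is immediate for squared norms. The $\ell_1$ and $\ell_{2,1}$ norms are sums of Euclidean norms of disjoint blocks $\by$. If $\by=\bm0$, then $\delta\by=\bm0$ and the block contributes zero to both sides. Otherwise $\delta\|\by\|=\langle\by/\|\by\|,\delta\by\rangle$. For the nuclear norm, apply the product rule to $\bC$ in \eqref{eq:nuc}. Each of the three terms is orthogonal to $\bm N$. The matrices $\bU_1^\top\delta\bU_1$ and $\bU_2^\top\delta\bU_2$ are skew-symmetric, so $\langle\bU_1\bU_2^\top,\delta\bC\rangle=\Tr(\delta\bSig)=\delta\|\bC\|_*$.

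\smallskip
\emph{Step 3: Distant atoms have small coefficients.} For a set $S$ of atoms, let $\bC_S$ be $\bC$ with the rows outside $S$ set to zero. Let $\beta_S$ be the largest kernel value between an atom in $S$ and either an atom outside $S$ or a column of $\bX$, with $\beta_\emptyset=0$. By $\bK\succeq\bm0$ and Lemma~\ref{lem:row}, there is a real $a>0$ with
\[
\langle\bV_C,\bC_S\rangle=\langle\bK\bC_S,\bC_S\rangle+\langle\bK(\bC-\bC_S)-\bB,\bC_S\rangle+\langle\bG,\bC_S\rangle
\geq a\|\bC_S\|^2-O(\beta_S)\|\bC_S\|.
\]
Hence $\|\bC_S\|=O(\|\bV\|+\beta_S)$.

Let $I=\{i:\|\bd_i\|=O(\sqrt\Lambda)\}$, and call the atoms outside $I$ \emph{remote}. For $i\in I$, put $\bz_i=\st(\bd_i/\sqrt\Lambda)\in\R^m$. Let $F$ consist of the remote atoms and the atoms $i\in I$ with $\bz_i\neq\bm0$. The distance from a remote atom to any data point or atom in $I$ exceeds every real multiple of $\sqrt\Lambda$, so $\beta_{I^c}=o(s)$. The distance from an atom in $F$ to any data point or atom outside $F$ is at least a positive real multiple of $\sqrt\Lambda$, so $\beta_F$ is small. Since $\|\bV\|\leq s^{2/3}$, we get
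\begin{equation}\label{eq:far}
\|\bC_{I^c}\|^2=o(s),\qquad\|\bC_F\|\ \text{is small}.
\end{equation}

\smallskip
\emph{Step 4: Differentiating the objective.} Write \eqref{eq:loss} as
\[
\cL=\frac n2+\sum_pw_pk_p,\qquad k_p=e^{-\|\by_p\|^2/2}.
\]
Here $p$ ranges over the atom--data pairs, with $w_p=-c_{ij}$ and $\by_p=\bd_i-\bx_j$, and over the ordered pairs of atoms, with $w_p=\frac12\langle\bc^i,\bc^k\rangle$ and $\by_p=\bd_i-\bd_k$.

Let $\delta$ be $\delta_1$ or $\delta_2$. Define the direction $\bW=(\bU,\delta\bC,\delta\bE)$, where $\bm u_i=\delta\bd_i$ for $i\in I$ and $\bm u_i=\bm0$ otherwise. Let $\dot{\by}_p$ be the derivative of $\by_p$ in this direction, namely $\bm u_i+\delta\bm e_j$ or $\bm u_i-\bm u_k$. It is $o(1)$ by \eqref{eq:common}. The product rule and \eqref{eq:chain} give the exact identity
\begin{equation}\label{eq:identity}
\delta\big(\cJ(\bZ)\big)=\langle\bV,\bW\rangle+\sum_pw_p\big(\delta k_p+k_p\langle\by_p,\dot{\by}_p\rangle\big).
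\end{equation}
The left side is $\pm s+o(s)$. We examine the summands on the right.

If both ends of $p$ are remote, then $w_p=o(s)$ by \eqref{eq:far}, $\dot{\by}_p=\bm0$, and $\delta k_p=o(1)$. If exactly one end is remote, then $\|\by_p\|^2/\Lambda$ is infinite, so $k_p(1+\|\by_p\|)=o(s)$ and $\delta k_p=o(s)$. In both cases the summand is $o(s)$.

If neither end is remote, then $\dot{\by}_p=\delta\by_p$ and $\|\by_p\|^2=O(\Lambda)$. For $\delta_2$, the summand vanishes by \eqref{eq:d2}. For $\delta_1$, it equals $\frac12w_pk_p\|\st(\by_p/\sqrt\Lambda)\|^2$ by \eqref{eq:d1}.

\smallskip
\emph{Step 5: Proof of (b).} Take $\delta=\delta_2$. Then $\|\bW\|=O(\Lambda^{-1/2})$, and \eqref{eq:identity} reads $\pm s=\langle\bV,\bW\rangle+o(s)$. Hence $\|\bV\|\geq cs\sqrt\Lambda$ for some real $c>0$. Since $\eps$ is infinitesimal, $c>\eps$.

\smallskip
\emph{Step 6: Proof of (a).} Take $\delta=\delta_1$. Then $\|\bW\|$ is small, and \eqref{eq:identity} reads
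\begin{equation}\label{eq:key}
\pm s=\langle\bV,\bW\rangle+\Omega+o(s),
\end{equation}
where
\begin{align*}
\Omega&=-\frac12\sum_{i\in I}\|\bz_i\|^2\langle\bc^i,\bm b^i\rangle+\frac14\sum_{i,k\in I}\|\bz_i-\bz_k\|^2\langle\bc^i,\bc^k\rangle K_{ik}\\
&=\frac12\sum_{i\in I}\|\bz_i\|^2\Big\langle\bc^i,\sum_{k\in I}K_{ik}\bc^k-\bm b^i\Big\rangle-\frac12\sum_{i,k\in I}\langle\bz_i,\bz_k\rangle\langle\bc^i,\bc^k\rangle K_{ik}.
\end{align*}
The last sum is nonnegative by the Schur product theorem. Since $K_{ik}=o(s)$ for $i\in I$ and $k\notin I$, Lemma~\ref{lem:row} gives
\[
\Big\langle\bc^i,\sum_{k\in I}K_{ik}\bc^k-\bm b^i\Big\rangle=\langle\bc^i,(\bV_C)^i-\bm g^i\rangle+o(s)\leq\|\bc^i\|\|\bV\|+o(s).
\]
Only atoms in $F$ have $\bz_i\neq\bm0$. Thus $\Omega\leq c\|\bC_F\|\|\bV\|+o(s)$ for some real $c>0$.

If $\cJ(\bZ)>v$, the sign in \eqref{eq:key} is positive, so $s/2\leq\|\bV\|(\|\bW\|+c\|\bC_F\|)$. If $\|\bD\|^2\leq\eps\Lambda$, then every atom is in $I$ and every $\bz_i$ is zero. In that case $\Omega=0$, and $s/2\leq\|\bV\|\|\bW\|$ for either sign. In both cases the factor multiplying $\|\bV\|$ is small, by \eqref{eq:far}. Therefore $\|\bV\|\geq s^{1-\kappa}$ for some real $\kappa>0$. Finally $s^{1-\kappa}\geq s^{1-\eps}$, because $\kappa>\eps$.
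\end{proof}

\subsection{Proof for Lemma \ref{lem:smooth}}
\begin{proof}
The function $e^{-\|\by\|^2/2}$, the norm of its gradient, and the spectral norm of its Hessian are all at most $1$. By \eqref{eq:loss}, the first and second derivatives of $\cL$ are therefore bounded on the convex set $\{\|\bC\|\leq r\}$. The second derivative in $\bD$ along $\bU$ has absolute value at most
\[
\sum_i\|\bc^i\|_1\|\bm u_i\|^2+\frac12\sum_{i,k}\|\bc^i\|\|\bc^k\|\|\bm u_i-\bm u_k\|^2\leq(\sqrt n\,r+2\sqrt d\,r^2)\|\bU\|^2.
\]
The Hessian in $\bE$ has norm at most $\max_j\sum_i|c_{ij}|\leq L_E$.

The first matrix in \eqref{eq:H} is positive semidefinite with trace at most $r^2$. The entries of the second are at most $\sqrt d\,r^2+\sqrt n\,r$ in absolute value. Hence $\|\bH\|_2\leq L_D$. For the last claim, substitute $\bK\bC-\bB=-\lambda_C\bC$ in \eqref{eq:H} and use the Schur product theorem.
\end{proof}

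\subsection{Proof for Lemma \ref{lem:descent} and Remark \ref{rem:xi}}
\begin{proof}
Put $a=\frac12\min\{1,\lambda_C\}$, $x_t=\|\bC_t-\bC_{t-1}\|$, $y_t=\|\bDel_t\|$, and $z_t=\|\bE_t-\bE_{t-1}\|$. For $\bM\succ\bm0$, write $\|\bm A\|_{\bM}^2=\langle\bm A\bM,\bm A\rangle$.

For a convex penalty and a loss with $L$-Lipschitz gradient, a proximal gradient step of size $1/\tau$ lowers the objective by at least $\tau-L/2$ times the squared displacement. The ridge update minimizes a $\lambda_C$-strongly convex function. Since $\|\bK\|_2\geq1$, in all cases
\begin{equation}\label{eq:decC}
\cJ(\bZ_t')\leq\cJ(\bZ_{t-1})-ax_t^2.
\end{equation}
Suppose $\|\bC_t\|\leq r$ and $\bM_t\succ\bm0$. Since $\nabla_{\bD}\cL(\bZ_t')=(\bDel_t-\eta\bDel_{t-1})\bM_t$, Lemma~\ref{lem:smooth} and Young's inequality give
\begin{align}
\cJ(\bZ_t'')&\leq\cJ(\bZ_t')-(1-\tfrac\eta2)\|\bDel_t\|_{\bM_t}^2+\tfrac\eta2\|\bDel_{t-1}\|_{\bM_t}^2+\tfrac{L_D}2y_t^2,\label{eq:decD}\\
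\cJ(\bZ_t)&\leq\cJ(\bZ_t'')-\tfrac{L_E}2z_t^2.\label{eq:decE}
\end{align}

\emph{Case (A).} Let $\alpha=\tau_-(\mu-L_D)$, $\beta=\tau_+(\mu+L_D)$, and $\nu=\frac12(\alpha-\eta\beta-L_D/2)>0$. Define
\[
\Psi_t=\cJ(\bZ_t)+(\tfrac{\eta\beta}2+\nu)y_t^2.
\]
If $\Psi_{t-1}\leq n/2$, then \eqref{eq:decC} gives $\|\bC_t\|\leq r$, and so $\alpha\bI\preceq\bM_t\preceq\beta\bI$. Adding \eqref{eq:decC}--\eqref{eq:decE} yields
\begin{equation}\label{eq:q}
q_t\geq ax_t^2+\nu(y_t^2+y_{t-1}^2)+\tfrac{L_E}4z_t^2.
\end{equation}
In particular $\Psi_t\leq n/2$, so \eqref{eq:q} holds for all $t$ by induction.

\emph{Case (B).} Comparison with $\bC=\bm0$ shows that the ridge solution $(\bK+\lambda_C\bI)^{-1}\bB$ always has norm at most $r$. Thus $\tau\mu\bI\preceq\bM_t\preceq\tau(\mu+L_D)\bI$ by Lemma~\ref{lem:smooth}. The matrices $\bK$, $\bB$, and $(\bK+\lambda_C\bI)^{-1}$ are bounded and globally Lipschitz in $(\bD,\bE)$. Hence there is $\ell=\ell(m,n,d,\lambda_C)$ with
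\[
\|\nabla_{\bD}\cL(\bZ_t')\|\leq\ell,\qquad\|\bH(\bZ_{t+1}')-\bH(\bZ_t')\|_2\leq\ell(y_t+z_t).
\]
By \eqref{eq:D}, $\tau y_t\leq\ell/((1-\eta)\mu)$ for all $t$. With $\ell_1=\ell^2/((1-\eta)\mu)$, it follows that
\[
\|\bDel_t\|_{\bM_{t+1}}^2-\|\bDel_t\|_{\bM_t}^2\leq\ell_1(y_t+z_t)y_t\leq(\ell_1+\ell_1^2/L_E)y_t^2+\tfrac{L_E}4z_t^2.
\]
Define $\Psi_t=\cJ(\bZ_t)+\frac\eta2\|\bDel_t\|_{\bM_{t+1}}^2+y_t^2$. The last inequality and \eqref{eq:decC}--\eqref{eq:decE} give \eqref{eq:q} with $\nu=1$, provided
\begin{equation}\label{eq:tau0}
\tau\geq\tau_0:=\frac{2+L_D/2+\ell_1+\ell_1^2/L_E}{(1-\eta)\mu}.
\end{equation}

\emph{Both cases.} By \eqref{eq:q}, $\|\bZ_t-\bZ_{t-1}\|=O(\sqrt{q_t})$ and $0\leq\Psi_t-\cJ(\bZ_t)=O(q_t)$. The updates imply
\begin{gather*}
-\nabla_{\bC}\cL(\bZ_{t-1})-\tau_C^t(\bC_t-\bC_{t-1})\in\partial P(\bC_t),\qquad
-\nabla_{\bE}\cL(\bZ_t'')-\tau_E^t(\bE_t-\bE_{t-1})\in\partial Q(\bE_t),\\
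\|\nabla_{\bD}\cL(\bZ_t')\|\leq\|\bM_t\|_2(y_t+y_{t-1}).
\end{gather*}
For the ridge penalty, the first relation is replaced by $-\nabla_{\bC}\cL(\bZ_t')=\nabla P(\bC_t)$. Since $\nabla\cL$ is Lipschitz, $g(\bZ_t)=O(x_t+y_t+y_{t-1}+z_t)=O(\sqrt{q_t})$. No constant depends on $\bD_0$. This proves the lemma.

\emph{The remark.} If $\bC_1=\bm0$, then $\bZ_0$ is stationary in $\bC$. The other two partial gradients vanish at $\bC=\bm0$, and $\bm0\in\partial Q(\bm0)$, so $\bZ_0$ is critical. Otherwise, suppose that the bounds on $\tau_E$ hold before iteration $t$. By \eqref{eq:decC}, \eqref{eq:decD}, and \eqref{eq:q} for the earlier iterations,
\[
\cJ(\bZ_t'')\leq\Psi_{t-1}-ax_t^2\leq n/2-a\|\bC_1\|^2.
\]
By \eqref{eq:loss}, $\langle\bC,\bB\rangle\geq n/2-\cJ\geq a\|\bC_1\|^2$ at $\bZ_t''$. Hence $a\|\bC_1\|^2/n\leq\max_j|\sum_ic_{ij}B_{ij}|\leq L_E$, which gives the bounds at iteration $t$.
\end{proof}

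\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
In Steps 1--4, all constants are independent of the run.

\emph{Step 1: A gradient inequality for $\Psi_t$.} Fix $v$, and let $\eps$ be given by Theorem~\ref{thm:loj}. We claim that there is $c>0$ such that, whenever $t\geq1$ and $0<s_t:=|\Psi_t-v|<\eps/2$,
\begin{align}
\sqrt{q_t}&\geq c\,s_t^{1-\eps}\qquad\text{if }\Psi_t>v\ \text{ or }\ \|\bD_t\|^2\leq\tfrac\eps2\log(1/s_t),\label{eq:strong}\\
\sqrt{q_t}&\geq c\,s_t\sqrt{\log(1/s_t)}\qquad\text{in all cases}.\label{eq:weak}
\end{align}
If $bq_t\geq s_t/2$, both bounds follow from $\sqrt{q_t}\geq\sqrt{s_t/(2b)}$. Otherwise, by \eqref{eq:descent}, $\cJ(\bZ_t)-v$ has the sign of $\Psi_t-v$, and its absolute value $s$ lies in $[s_t/2,3s_t/2]$. Since $s_t<1/8$, we have $\log(1/s)\geq\frac12\log(1/s_t)$. The claim now follows from Theorem~\ref{thm:loj} and $g(\bZ_t)\leq b\sqrt{q_t}$.

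\smallskip
\emph{Step 2: Cells and bands.} Finitely many of the intervals $(v-\eps(v)/2,v+\eps(v)/2)$ cover $[0,n/2]$. Cut $[0,n/2]$ at their centers and endpoints. This gives a finite partition into \emph{cells}. Each cell is a single point, an \emph{upper} interval contained in $(v,v+\eps/2)$, or a \emph{lower} interval contained in $(v-\eps/2,v)$, for an associated pair $(v,\eps)$.

Since $\Psi_t$ is monotone, the indices $t\geq1$ with $\Psi_t$ in a given cell are consecutive. The first has $q_t\leq n/2$. In a one-point cell, all later indices have $q_t=0$. In any other cell, group the indices into bands
\[
\mathcal T_k=\{t:2^{-k-1}<s_t\leq2^{-k}\},\qquad k\geq3.
\]
Call the first index of a nonempty band an \emph{entry}, and let $\mathcal T_k^\circ$ be the band without its entry. By telescoping,
\begin{equation}\label{eq:band}
\sum_{t\in\mathcal T_k^\circ}q_t\leq2^{-k}.
\end{equation}
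An entry $t$ other than the first index of the cell satisfies $q_t\leq\max\{s_{t-1},s_t\}\leq2^{-k(t)}$. Here $k(t)$ is the band of $t-1$ in an upper cell, and the band of $t$ in a lower cell. Distinct entries have distinct $k(t)$. Therefore the entries contribute $O(1)$ to $\sum_t\sqrt{q_t}$, and only $O(\log(1/\omega))$ of them have $\sqrt{q_t}\geq\omega$.

For the other indices, write $\sqrt{q_t}=q_t/\sqrt{q_t}$ and use \eqref{eq:band}. Call $t$ \emph{regular} if it satisfies the condition in \eqref{eq:strong}. Then \eqref{eq:strong} and \eqref{eq:weak} give
\begin{equation}\label{eq:bandlength}
\sum_{t\in\mathcal T_k^\circ,\ t\text{ regular}}\sqrt{q_t}=O(2^{-\eps k}),\qquad\sum_{t\in\mathcal T_k^\circ}\sqrt{q_t}=O(k^{-1/2}).
\end{equation}

\smallskip
\emph{Step 3: Proof of (i).} Let $A_t=1+\|\bD_0\|+b\sum_{u=1}^t\sqrt{q_u}$, so that $\|\bD_t\|\leq A_t$. Consider a cell visited by the run, and let $A$ be the value of $A_t$ just before its first index. We show that the sum of $\sqrt{q_t}$ over the cell is $O(A)$.

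One-point cells, entries, and regular indices contribute $O(1)$. This settles the claim unless the cell is a lower one and contains an irregular index. Let $t_*$ be the first such index. The earlier indices of the cell are regular and $q_{t_*}\leq n/2$, so $\|\bD_{t_*}\|\leq A+O(1)$. In a lower cell, $s_t$ is nondecreasing. Hence, for all $t\geq t_*$ in the cell,
\[
\log(1/s_t)\leq\log(1/s_{t_*})<\tfrac2\eps\|\bD_{t_*}\|^2=O(A^2).
\]
These indices lie in bands with $k=O(A^2)$. Summing the second bound in \eqref{eq:bandlength} over those bands gives $O(A)$, as claimed.

Each cell thus multiplies $A_t$ by at most a constant, and the number of cells is fixed. So $\sum_t\sqrt{q_t}=O(1+\|\bD_0\|)$, and \eqref{eq:descent} gives the bound in (i). In particular, $\bZ_t$ has a limit $\bZ_*$ and $g(\bZ_t)\to0$. Since the graph of $\partial\cJ$ is closed, $\bZ_*$ is critical.

\smallskip
\emph{Step 4: Proof of (ii).} By \eqref{eq:weak} and \eqref{eq:band}, the number of $t\in\mathcal T_k^\circ$ with $\sqrt{q_t}\geq\omega$ is $O(\min\{2^k/k,\ 2^{-k}\omega^{-2}\})$. Split the sum over $k$ at $k_0=\lceil\log_2(\omega^{-1}\sqrt{\log(1/\omega)})\rceil$. The total is
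\[
O\Big(\frac{2^{k_0}}{k_0}+\frac{2^{-k_0}}{\omega^2}\Big)=O\Big(\frac1{\omega\sqrt{\log(1/\omega)}}\Big).
\]
This absorbs the entries and the one-point cells. Summing over cells and replacing $\omega$ by $\omega/b$ proves the first claim.

For the second, take $\omega=\Gamma'/(T\sqrt{\log T})$ with $\Gamma'$ a large constant. For all large $T$, the count is then less than $T$. The remaining values of $T$ are covered by $g(\bZ_1)\leq b\sqrt{n/2}$.

\smallskip
\emph{Step 5: Proof of (iii).} We have $\Psi_t\downarrow\cJ(\bZ_*)$, and $\Psi_t$ eventually stays in one cell. If that cell is a point, then $\bZ_t$ is eventually constant. Otherwise its pair $(v,\eps)$ satisfies $|\cJ(\bZ_*)-v|\leq\eps/2$. Since $g(\bZ_*)=0$, Theorem~\ref{thm:loj}(b) forces $\cJ(\bZ_*)=v$. So the cell is an upper one, and all its indices are regular.

By \eqref{eq:strong} and \eqref{eq:band}, $|\mathcal T_k|=O(2^{(1-2\eps)k})$. Therefore $s_t=O(t^{-1/(1-2\eps)})$. By \eqref{eq:descent}, \eqref{eq:bandlength}, and the bound on entries,
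\[
\|\bZ_t-\bZ_*\|\leq b\sum_{u>t}\sqrt{q_u}=O(s_t^\eps),\qquad|\cJ(\bZ_t)-v|\leq s_t+bq_t\leq(1+b)s_{t-1}
\]
for large $t$. Take $\gamma$ to be the least value of $\eps/(1-2\eps)$ over the finite cover.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}
\begin{proof}
Let $\bD_0=\bw_0\bm1^\top$. Whenever $\bD=\bw\bm1^\top$, we have $\bK=\bm1\bm1^\top$. The ridge solution and the gradient are then
\begin{equation}\label{eq:equal}
c_{ij}=\frac{\cK(\bw,\bx_j)}{d+\lambda_C}>0,\qquad\nabla_{\bd_i}\cL=\sum_jc_{ij}\cK(\bw,\bx_j)(\bw-\bx_j),
\end{equation}
where the second formula holds for every $\bC$. At the ridge solution, the gradient has equal columns, and $\bm1$ is an eigenvector of $\bH$ by Lemma~\ref{lem:smooth}. By induction, $\bDel_t$ has equal columns and $\bD_t=\bw_t\bm1^\top$ for all $t$.

The limit $\bZ_*$ is critical, so \eqref{eq:equal} places $\lim_t\bw_t$ in the convex hull of the columns of $\hat{\bX}-\bE_*$. Since $Q(\bE_*)\leq n/2$, this hull is bounded independently of $\bw_0$. This proves the bound on the length.

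For the rate, let $c_0>0$ be a small constant. For large $T$, let $\rho>1$ solve $T=c_0e^{\rho^2}/\rho^2$, so that $\rho^2\sim\log T$. Choose $\bw_0$ at distance $\rho$ from the set of columns of $\hat{\bX}$, and let $\hat{\bx}_{j_0}$ be a nearest column. Call $(\bw,\bE)$ \emph{close} if $\|\bw-\bw_0\|\leq1/\rho$ and $\|\bE\|\leq1/\rho$. For close pairs,
\[
\rho-2/\rho\leq\|\bw-\bx_j\|\leq\rho+O(1)\quad\text{for all }j,\qquad\|\bw-\bx_{j_0}\|\leq\rho+2/\rho.
\]
Hence $\cK(\bw,\bx_j)\leq e^2e^{-\rho^2/2}$ for all $j$, and $\cK(\bw,\bx_{j_0})\geq e^{-4}e^{-\rho^2/2}$.

We claim that $(\bw_t,\bE_t)$ is close for all $t\leq T$. Suppose this holds before iteration $t$. By \eqref{eq:equal}, for $u\leq t$ we have $\|\bC_u\|=O(e^{-\rho^2/2})$ and $\|\nabla_{\bD}\cL(\bZ_u')\|=O(\rho e^{-\rho^2})$. Since $\bM_u^{-1}$ is uniformly bounded and $\eta<1$, also $\|\bDel_u\|=O(\rho e^{-\rho^2})$. Thus
\[
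\|\bw_t-\bw_0\|=O(T\rho e^{-\rho^2})=O(c_0/\rho),
\]
which is at most $1/\rho$ if $c_0$ is small. It follows that $\|\nabla_{\bE}\cL(\bZ_u'')\|=O(\rho e^{-\rho^2})$ for $u\leq t$. The proximal map in \eqref{eq:E} is nonexpansive and fixes $\bm0$, so $\|\bE_t\|=O(T\rho e^{-\rho^2})\leq1/\rho$ in the same way. The implied constants do not depend on $c_0$, $t$, or $T$, so the induction is complete.

Let $\bm n=(\bw_0-\hat{\bx}_{j_0})/\rho$, a unit vector. For close pairs and large $\rho$, we have $\langle\bw-\bx_j,\bm n\rangle\geq\rho/2$ for every $j$. All entries of $\bC_t$ are positive, so we may keep only the term $j_0$ in \eqref{eq:equal}. For $1\leq t\leq T$,
\[
g(\bZ_t)\geq\langle\nabla_{\bd_1}\cL(\bZ_t),\bm n\rangle\geq\frac{e^{-8}\rho e^{-\rho^2}}{2(d+\lambda_C)}=\frac{e^{-8}c_0}{2(d+\lambda_C)\,T\rho}.
\]
This proves the bound for large $T$. The left side of the asserted inequality is nonincreasing in $T$, so the bound extends to all $T\geq2$ after decreasing $\Gamma_1$.
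\end{proof}

\end{document}
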